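# How Many Features Can Revised Chatterjee's Rank Correlation Select? Sharp Model Size Bounds for Ultra-high Dimensional Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** For screening by the symmetrized revised Chatterjee's rank correlation with $M$ neighbours, the available bound on the selected model involves the unknown total signal and can exceed the dimension $p$. We find the exact worst case. Suppose that the features have a Gaussian copula with correlation matrix $\Sigma$, and that the threshold $\gamma$ tends to zero more slowly than $\log(2M)/M+M/n+(\log p)/n$. With probability tending to one, at most
$$(1+o(1))\,\frac{12}{\pi^2}\,\frac{\lambda_{\max}(\Sigma)\log(n/M)}{\gamma}$$
features are selected. This holds simultaneously for all orderings of the $n$ subjects, so it covers every survival model, censoring mechanism and imputation rule. For each integer value of $\lambda_{\max}(\Sigma)$, some model attains the bound. For a fixed threshold, the sharp constant is given by a rate-distortion function. When also $\log p=o(n\gamma^2)$, we describe for every $\Sigma$ which sets can be selected from i.i.d. data, up to a constant factor in the threshold and a vanishing fraction of the set. Under independent censoring with positivity and a bounded variation condition on the active features, we then give conditions for the top $n/\log n$ features to contain the active set. If only pairwise collinearity is bounded, $M=n^{1/2}$ is the only power of $n$ that works at every signal level $n^{-\kappa}$, $0<\kappa<1/2$.

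## 1. Introduction

Genomic studies of survival record far more features than patients, and the analysis often begins by discarding most of the features. This step has to keep the active features, and it has to leave a model small enough to be fitted.

Fan and Lv (2008) proved both properties for Pearson correlation screening in the linear model. Their bound on the model size depends only on the signal level and the largest eigenvalue of the covariance matrix of the features. Similar eigenvalue bounds are known for generalized linear models (Fan and Song, 2010), additive models (Fan et al., 2011), marginal quantile regression (He et al., 2013) and single-index hazard models (Gorst-Rasmussen and Scheike, 2013). These methods regress the response on one feature at a time, and the bounds are forms of Bessel's inequality.

For censored responses, many methods rank the features by a dependence measure; see Song et al. (2014), Zhou and Zhu (2017) and Chen et al. (2018). Chen, Peng and Zhou (2026) proposed XIM-SIS. It uses the correlation $\xi$ of Dette et al. (2013) and Chatterjee (2021) in both directions,
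$$\omega_k=\max\{\xi(X_k,T),\ \xi(T,X_k)\},$$
and estimates it by the revised coefficient of Lin and Han (2023) with $M\approx\sqrt n$ neighbours. At threshold $\gamma$, they bound the model size by $2\gamma^{-1}\sum_k\omega_k$.

This sum is not controlled by the design. The reverse correlation $\xi(T,X_k)$ regresses each feature on the response, and it can equal one for arbitrarily many independent features (Example 1). The bound therefore does not justify the rule used in practice, which keeps the top $n/\log n$ features. Recent work on estimating $\xi$, such as Azadkia and Dette (2026) and Dette and Han (2026), concerns one correlation at a time.

In this paper we determine how many features XIM-SIS can select, and which ones.

First, we bound the model size with no assumption on the response or the censoring. The features must satisfy a Hölder-type inequality, which holds for Gaussian copulas with constant $\lambda_{\max}(\Sigma)$. For $M\asymp\sqrt n$, $\gamma=n^{-\kappa}$, $0<\kappa<1/2$ and $\log p=o(n^{1-\kappa})$, the bound is
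$$(1+o(1))\,\frac{6}{\pi^2}\,\lambda_{\max}(\Sigma)\,n^{\kappa}\log n .$$

Second, we show that the bound is sharp, including its constant. We also find the sharp constant for a fixed threshold.

Third, we treat each Gaussian copula separately, for i.i.d. data with $\log p=o(n\gamma^2)$. Up to constants, the sets that can be selected are those explained by $\log(n/M)$ linear factors.

Finally, we prove sure screening for the top $n/\log n$ features, under independent censoring with positivity and a bounded variation condition. Suppose that the signal is $n^{-\kappa}$, that $\log p=o(n^{1-2\kappa})$, and that we know only a bound of order $n^\tau$ on pairwise collinearity. Then $M=n^\alpha$ works when $\kappa+\tau<\alpha<1-\kappa$, and it can fail when either inequality is reversed. This explains the choice $M\approx\sqrt n$.

Several ideas come from other areas. That a variable with $K$ values can be correlated with only about $\log K$ independent coordinates is the principle of Chang's lemma (Chang, 2002; Impagliazzo et al., 2014). Our extremal models are source codes in Shannon's sense. For independent features, the inequality $\sum_k\xi(X_k,T)\le1$ is known from sensitivity analysis (Gamboa et al., 2018). The step that connects these ideas to the revised coefficient is a deterministic multiscale inequality, Lemma A.1.

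Section 2 states the results, Section 3 gives the extremal examples, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. Methodologies and main results

Let $\boldsymbol x=(X_1,\dots,X_p)^\top$ have continuous marginal distribution functions $F_k$. Let $T>0$ be the event time and $C\in(0,\infty]$ the censoring time. We observe $n$ independent copies of $(\boldsymbol x,Y,\Delta)$, where $Y=\min(T,C)$ and $\Delta=1(T\le C)$. The vector $\mathbf X_k\in\mathbb R^n$ holds the values of feature $k$. The active set $\mathcal A$ consists of the indices on which the conditional law of $T$ given $\boldsymbol x$ depends.

Throughout, $1\le M\le n/4$. The law of the data, $p$, $M$ and $\gamma$ may depend on $n$. The letter $\Gamma$ denotes a positive absolute constant and $\Gamma_\epsilon$ a constant depending only on $\epsilon$. Both may change from line to line.

### 2.1. The correlation $\xi$ and the screening statistic

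For a continuous variable $V$,
$$\xi(U,V)=6\int\operatorname{Var}\{P(V\le t\mid U)\}\,dF_V(t).$$
Let $u,v\in\mathbb R^n$ have no ties. Label the subjects so that $u_1<\dots<u_n$, and let $R_i$ be the rank of $v_i$. Put $j_m(i)=i+m$ if $i+m\le n$, and $j_m(i)=i$ otherwise. The revised coefficient is
$$\xi_{n,M}(u,v)=-2+\frac{6\sum_{i=1}^n\sum_{m=1}^M\min\{R_i,R_{j_m(i)}\}}{(n+1)\{nM+M(M+1)/4\}}.\tag{2.1}$$
Given two vectors $v,v'$ of response scores without ties, define
$$\hat\omega_k=\max\{\xi_{n,M}(\mathbf X_k,v),\ \xi_{n,M}(v',\mathbf X_k)\},\qquad \hat{\mathcal A}_\gamma=\{k:\hat\omega_k\ge\gamma\}.$$
We call the two terms the forward and the reverse statistic.

Chen, Peng and Zhou (2026) take $v_i=v_i'=\hat S(T_i)$, where $\hat S$ is the Kaplan–Meier estimator. An implementation must substitute some value for $T_i$ when subject $i$ is censored. The upper bounds in Section 2.2 hold for all $v,v'$ at once, so they cover every such substitution. Elsewhere we use the observable scores
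$$v_i=-Y_i,\qquad v_i'=-\Delta_iY_i+(1-\Delta_i)\zeta_i,\tag{2.2}$$
where the $\zeta_i$ are independent uniform variables on $(0,1)$. When using (2.2) we assume that $T$ and $Y$ are continuous. Without censoring, (2.2) gives exactly the XIM-SIS statistic.

### 2.2. The size of the selected model

We consider two conditions on the features.

**(D1)** For some $\Lambda\ge1$ and all measurable $f_k\ge0$,
$$E\prod_{k=1}^pf_k(X_k)^{1/\Lambda}\le\prod_{k=1}^p\{Ef_k(X_k)\}^{1/\Lambda}.$$

**(D2)** For some $\lambda\ge1$ and all square integrable $f_k(X_k)$,
$$\operatorname{Var}\sum_{k=1}^pf_k(X_k)\le\lambda\sum_{k=1}^p\operatorname{Var}f_k(X_k).$$

A Gaussian copula with correlation matrix $\Sigma$ satisfies (D1) with $\Lambda=\lambda_{\max}(\Sigma)$ (Chen, Dafnis and Paouris, 2015, Theorem 1). By Hölder's inequality, (D1) also holds with $\Lambda=b$ for independent groups of at most $b$ features, whatever the dependence within groups.

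Condition (D2) involves only the bivariate laws, and it holds with $\lambda=1$ for pairwise independent features. It bounds the largest nonlinear eigenvalue studied by Guo and Zhang (2022). A second-order expansion shows that (D1) implies (D2) with $\lambda=\Lambda$.

Define the noise level
$$\nu=\frac{\log(2M)}{M}+\frac Mn+\frac{\log p}{n}.$$

**Theorem 2.1 (Controlling the total correlation).** *Assume (D1) and let $0<\epsilon<1$. With probability at least $1-\Gamma n^{-2}$, the following hold simultaneously for all $v$ and $v'$:*
$$\sum_{k=1}^p\{\xi_{n,M}(\mathbf X_k,v)-\Gamma_\epsilon\nu\}_+\le\Gamma\Lambda,\tag{2.3}$$
$$\sum_{k=1}^p\{\xi_{n,M}(v',\mathbf X_k)-\Gamma_\epsilon\nu\}_+\le\Lambda\Big\{(1+\epsilon)\frac{12}{\pi^2}\log\frac nM+\Gamma_\epsilon\Big\}.\tag{2.4}$$

The event in the theorem depends on the features alone. The censoring may be informative, the scores may be imputed from the features, and any number of responses may be corrupted.

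To state the exact model size, write $\mathrm I$ for mutual information in nats. For $0<\gamma<1$, let
$$\mathcal R(\gamma)=\inf\{\mathrm I(J;U):\ U\text{ uniform on }(0,1),\ J\text{ finite-valued},\ \xi(J,U)\ge\gamma\}.$$
This function is finite, since $\xi(\lceil qU\rceil,U)=1-1/q$. It is positive, since Pinsker's inequality gives $\xi\le3\,\mathrm I$. If we mix two pairs and include the mixing label in $J$, both $\xi$ and $\mathrm I$ are averaged. Hence $\mathcal R$ is convex, and so continuous.

**Theorem 2.2 (Exact worst-case model size).** *Suppose that $\nu=o(\gamma)$, and that either $\gamma\to0$ or $\gamma\in(0,1)$ is fixed. In these two cases put, respectively,*
$$N^*=\frac{12}{\pi^2}\,\frac{\Lambda\log(n/M)}{\gamma}\qquad\text{and}\qquad N^*=\frac{\Lambda\log(n/M)}{\mathcal R(\gamma)}.$$

*(a) Under (D1), $\max_{v,v'}|\hat{\mathcal A}_\gamma|\le(1+o(1))N^*$ with probability tending to one.*

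*(b) Let $\Lambda$ be an integer and $p\ge N^*$. There are a Gaussian copula with $\lambda_{\max}(\Sigma)=\Lambda$ and an uncensored survival time such that, with the scores (2.2), $|\hat{\mathcal A}_\gamma|\ge(1-o(1))N^*$ with probability tending to one.*

Thus an adversary who orders the subjects after seeing all the features does no better, to first order, than the worst i.i.d. model. By (2.3), the factor $\log(n/M)$ comes entirely from the reverse statistic.

### 2.3. The selected features under a given Gaussian copula

Theorem 2.2 takes the worst case over designs. We now fix an arbitrary Gaussian copula. Write $\Phi^{-1}\{F_k(X_k)\}=z_k^\top Z$, where $Z$ is standard normal in dimension $\operatorname{rank}(\Sigma)$ and the unit vectors $z_k$ have Gram matrix $\Sigma$. For a subspace $H$ with orthogonal projection $\Pi_H$, let
$$\rho_k^2(H)=|\Pi_Hz_k|^2 .$$
This is the proportion of the variance of $z_k^\top Z$ explained by the linear factors $\Pi_HZ$.

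**Theorem 2.3 (Structure of the selected set).** *Suppose that the features have a Gaussian copula, $\gamma\le1$, $\nu=o(\gamma)$ and $\log p=o(n\gamma^2)$. Use the scores (2.2), and let $d_0=\lfloor\frac12\log_2(n/M)\rfloor$.*

*(a) For any conditional law of $(T,C)$ given $\boldsymbol x$, there is a nonrandom subspace $H$ with $\dim H\le d_0$ such that*
$$\#\{k\in\hat{\mathcal A}_\gamma:\rho_k^2(H)<\gamma/\Gamma\}=o_P(1)\,|\hat{\mathcal A}_\gamma|.$$

*(b) For any $H$ with $\dim H\le d_0$, there is an uncensored survival time, depending on $\boldsymbol x$ only through $\Pi_HZ$, such that*
$$P\big(\hat{\mathcal A}_\gamma\supseteq\{k:\rho_k^2(H)\ge\Gamma\gamma\}\big)\to1 .$$

Let $N_\Sigma(\gamma)=\max_{\dim H\le d_0}\#\{k:\rho_k^2(H)\ge\gamma\}$. For every $\Sigma$, the worst-case model size thus lies between $N_\Sigma(\Gamma\gamma)$ and $(1+o(1))N_\Sigma(\gamma/\Gamma)$.

### 2.4. Sure screening and the choice of $M$

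Let $\hat{\mathcal A}^{\rm top}$ contain the $\lfloor n/\log n\rfloor$ features with the largest $\hat\omega_k$, computed from (2.2). In the following conditions, $\eta>0$, $0<\kappa<1/2$ and $L\ge1$ are fixed.

**(C1)** $C$ is independent of $(\boldsymbol x,T)$, and $G(T)\ge\eta$ almost surely, where $G(t)=P(C\ge t)$.

**(C2)** $\min_{k\in\mathcal A}\omega_k\ge n^{-\kappa}$.

**(C3)** For $k\in\mathcal A$, all the functions $x\mapsto P(T\le t\mid X_k=x)$ and $t\mapsto P(X_k\le x\mid T=t)$ have total variation at most $L$.

If follow-up ends at $t_0$ and $G(t_0)\ge\eta$, one obtains (C1) by replacing $T$ with $t_0+\zeta$ when $T\ge t_0$, and $C$ with $\infty$ when $C\ge t_0$. The active set and the other conditions then refer to this modified time. Condition (C3) allows jumps and does not restrict the inactive features. We assume no gap between the correlations of active and inactive features.

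**Theorem 2.4 (Sure screening property).** *Let $M=\lceil n^\alpha\rceil$ with $0\le\alpha<1$, and let $\tau\ge0$. Under (C1)–(C3), $P(\mathcal A\subseteq\hat{\mathcal A}^{\rm top})\to1$ in each of the following cases:*

*(a) (D1) holds with $\Lambda=O(n^\tau)$, $\kappa+\tau<1$, $\kappa<\alpha<1-\kappa$ and $\log p=o(n^{1-\kappa})$;*

*(b) (D2) holds with $\lambda=O(n^\tau)$, $\kappa+\tau<\alpha<1-\kappa$ and $\log p=o(n^{1-2\kappa})$.*

*Conversely, suppose that $\alpha<\kappa+\tau$ or $\alpha>1-\kappa$. Then there are uncensored models with $p$ polynomial in $n$, satisfying (C1)–(C3) and (D2) with $\lambda\le2n^\tau$, for which $P(\mathcal A\subseteq\hat{\mathcal A}^{\rm top})\to0$.*

For a weakly dependent Gaussian pair, $\xi$ is of the order of the squared correlation. On this scale, the restrictions $\kappa+\tau<1$ and $\log p=o(n^{1-\kappa})$ in (a) have the exponents that Fan and Lv (2008) obtained for the uncensored linear model. For $\tau=0$, part (b) and the converse show that $\alpha=1/2$ is the only exponent that works under (D2) for every $\kappa<1/2$.

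## 3. Examples

In Examples 2–5 we construct a continuous $V\in(0,1)$ and set $T=1-V$ and $C=\infty$. Both scores in (2.2) then order the subjects by $V$. The letter $\zeta$ denotes an independent uniform variable. The properties of these examples are proved in the Appendix.

**Example 1.** Let $X_1,X_2,\dots$ be independent and uniform, and form $T$ by interleaving all their binary digits. Each $X_k$ is a function of $T$, so each feature is active and $\omega_k=1$. Take $p=n$, $M\asymp\sqrt n$ and $\gamma=cn^{-\kappa}$ with $0<\kappa<1/2$. The bound $2\gamma^{-1}\sum_k\omega_k$ exceeds $p$, whereas Theorem 2.2 shows that only $O(n^\kappa\log n)$ features are selected, whatever the censoring.

In particular, most active features are missed. The sure screening theorem of Chen, Peng and Zhou (2026) therefore needs an additional condition such as (C3). Bücher and Dette (2024) give a related obstruction for a single pair.

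**Example 2.** Take $bqN_1$ independent uniform features, arranged in $b$ groups, each with $q$ teams of $N_1$ features. Let $\phi(x)=\sqrt2\cos(\pi x)$. In each group, the winner is the team with the largest sum of $\phi(X_k)$. Encode the list of winners as $J\in\{0,\dots,q^b-1\}$, and set $V=(J+\zeta)/q^b$. This model attains the constant $12/\pi^2$.

**Example 3.** In the setting of Theorem 2.3, let $h_1,\dots,h_d$ be an orthonormal basis of $H$. Encode the signs $\sigma_j=\operatorname{sign}(h_j^\top Z)$ as $J\in\{0,\dots,2^d-1\}$, and set $V=(J+\zeta)/2^d$.

**Example 4.** Let $X_1,X_2$ be independent and uniform. Set $V=X_2$ with probability $\delta=n^{-\kappa/2}$, and $V=X_1$ otherwise. Let $K$ be the power of two in $(n/(8M),\,n/(4M)]$. Let $W_1,\dots,W_{K-1}$ be the nonconstant Walsh functions on $K$ equal cells; they are orthonormal, centred and $\pm1$-valued. Put $\theta^2=n^{-\kappa}\log n$.

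For each $j$, add $N_1=\lfloor n^\tau/\theta^2\rfloor$ features. Given $(X_1,X_2,V)$, all added features are independent, and those attached to $j$ have density $1+\theta W_j(X_1)(1-2x)$ on $(0,1)$. When $M$ is too small, these inactive features displace $X_2$.

**Example 5.** Let $h=21n^{-\kappa}$ and $\chi(u)=1(u\le h)-h$. Let $(X_1,V)$ have density
$$1-\tfrac12\{\chi(u)(1-2v)+(1-2u)\chi(v)\}$$
on the unit square, and add $n$ independent noise features. When $M$ is too large, $X_1$ is ranked last. The cause is the boundary convention in (2.1); see also *Boundary effects and graph design in boosted Chatterjee rank tests* (2026).

## 4. Conclusion and Discussion

The reverse statistic resolves the response into about $n/M$ levels, which carry $\log(n/M)$ nats of information. For independent features, raising one correlation to a small level $\gamma$ uses $\pi^2\gamma/12$ nats. The worst-case model size is the ratio of these two quantities. If only pairwise dependence is controlled, $\log(n/M)$ is replaced by $n/M$ up to a logarithm, as (A.7) and Example 4 show. This is why $M$ must grow.

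The counting argument applies to other rank methods for censored data. Suppose that a rule decides on feature $k$ from $\mathbf X_k$, the ordering of the $Y_i$ and the indicators $\Delta_i$. Suppose that, for each fixed ordering and fixed indicators, it selects the feature with probability at most $e^{-t}$, where $t>\log p$. Under (D1), apply Lemma A.2 to $(t-\log p)$ times the indicator of selection. With probability at least $1-e^{1-n}$, the rule selects at most $\Lambda n\{\log(2n)+1\}/(t-\log p)$ features.

We have not found the sharp model size for thresholds of order $\nu$ or smaller. Theorem 2.4 leaves open the endpoints $\alpha=\kappa+\tau$ and $\alpha=1-\kappa$, and its converse concerns XIM-SIS only.

## Appendix A. Proof of Main Theorems

We use McDiarmid's inequality and the following published results.

**(F1)** If $U$ is uniform on $[0,1]^n$ and $f$ is 1-Lipschitz for the Euclidean norm, then $P\{f(U)>Ef(U)+t\}\le e^{-\pi^2t^2/2}$. This follows from the sharp logarithmic Sobolev inequality on an interval by tensorization and Herbst's argument (Weissler, 1980; Bakry et al., 2014, Chapter 5).

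**(F2)** The Kolmogorov distance $D$ between a distribution function and its empirical version satisfies $P(D>t)\le2e^{-2nt^2}$ (Massart, 1990). Hence $ED^2\le1/n$.

**(F3)** Any law $\mu$ on a Euclidean space can be coupled with the standard normal law $\mu_0$ so that the mean squared distance is at most $2\,\mathrm{KL}(\mu\,\|\,\mu_0)$ (Talagrand, 1996).

**(F4)** If $\mathbf G$ has $d$ independent $N(0,\Omega)$ columns, then its operator norm is at most $\sqrt{\operatorname{tr}\Omega}+2\sqrt{d\|\Omega\|}$ with probability at least $1-e^{-d/2}$. This is the Chevet–Gordon inequality (Gordon, 1985) combined with Gaussian concentration.

**(F5)** Let $J$ be finite-valued, let $\mathsf d(U,J)$ be a bounded loss, and let $\epsilon>0$. For all large $N_0$ there is a map from $N_0$ independent copies of $U$ to words $(J_1,\dots,J_{N_0})$ that takes at most $e^{N_0\{\mathrm I(J;U)+\epsilon\}}$ values and satisfies $N_0^{-1}\sum_kE\mathsf d(U_k,J_k)\le E\mathsf d(U,J)+\epsilon$. This is Shannon's rate-distortion theorem (Gallager, 1968, Chapter 9).

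An *$\ell$-family* is a collection $\mathcal P$ of $\lfloor n/\ell\rfloor$ disjoint subsets of $\{1,\dots,n\}$, each of size $\ell$. There are at most $(2n/\ell)^n$ of them. For $x\in[0,1]^n$, define
$$Q_{\mathcal P}(x)=\frac6{n\ell}\sum_{B\in\mathcal P}\int_0^1\Big[\sum_{i\in B}\{1(x_i\le t)-t\}\Big]^2dt .$$
Let $\mathcal P_\ell(u)$ be the family of consecutive blocks of $\ell$ subjects in increasing order of $u$. Let $r(v)$ be the vector of ranks of $v$ divided by $n$.

For $0<\epsilon\le1$, let $m$ be the largest power of two not exceeding $\max(1,\epsilon M)$. Set $w_m=1$, and $w_\ell=3\ell/M$ for powers of two $\ell<m$. Sums over $\ell$ run over $1,2,4,\dots,m$. Since $m\ge\epsilon M/2$,
$$\sum_\ell w_\ell\le1+3\epsilon,\qquad\sum_\ell\frac{w_\ell}{\ell}\le\Gamma_\epsilon\frac{\log(2M)}M,\qquad\sum_\ell w_\ell\log\frac n\ell\le(1+3\epsilon)\log\frac nM+\Gamma_\epsilon.\tag{A.1}$$

**Lemma A.1.** *(i) The function $Q_{\mathcal P}^{1/2}$ is $\sqrt{6/n}$-Lipschitz. If $U$ is uniform on $[0,1]^n$, then $EQ_{\mathcal P}(U)\le1/\ell$.*

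*(ii) For all $u,v$ without ties,*
$$\xi_{n,M}(u,v)\le\sum_\ell w_\ell\,Q_{\mathcal P_\ell(u)}(r(v))+\Gamma\frac Mn .$$

**Proof of Lemma A.1.** (i) Let $x_{B,1}\le\dots\le x_{B,\ell}$ be the sorted values in $B$. The usual formula for the Cramér–von Mises statistic gives
$$Q_{\mathcal P}(x)=\frac6n\sum_{B\in\mathcal P}\Big\{\frac1{12\ell}+\sum_{i=1}^\ell\Big(x_{B,i}-\frac{2i-1}{2\ell}\Big)^2\Big\}.$$
Sorting is 1-Lipschitz, which proves the first claim. The second follows from $\int_0^1t(1-t)\,dt=1/6$.

(ii) Label the subjects in increasing order of $u$. Write $r=r(v)$, $e_i(t)=1(r_i\le t)-t$ and
$$\mathcal B=\{(i,j):1\le i<j\le n,\ j-i\le M\}.$$
With $f(x)=x-x^2/2$,
$$\int_0^1e_ie_j\,dt=\min(r_i,r_j)-f(r_i)-f(r_j)+\tfrac13 .$$
We have $|\mathcal B|=nM+O(M^2)$. Each of $\sum_{\mathcal B}f(r_i)$ and $\sum_{\mathcal B}f(r_j)$ equals $nM/3+O(M^2)$. Also, (2.1) contains $O(M^2)$ terms in which a subject is paired with itself. Therefore
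$$\xi_{n,M}(u,v)=\frac6{nM}\sum_{(i,j)\in\mathcal B}\int_0^1e_ie_j\,dt+O(M/n).$$
Deleting the pairs with $j>m\lfloor n/m\rfloor$ changes the right side by $O(m/n)$.

Partition the remaining pairs into maximal dyadic squares of side at most $m$. Let $B_a,B_b$ be the $a$th and $b$th blocks of length $\ell$ among the retained indices. The square $B_a\times B_b$ lies in $\mathcal B$ exactly when
$$1\le b-a\le(M+1)/\ell-1 .$$
For $\ell=m$, there are at most $M/m$ such offsets $b-a$. For $\ell<m$, the parent square has offset within $1/2$ of $(b-a)/2$, so it lies in $\mathcal B$ whenever $2\le b-a\le(M+1)/\ell-3$. Maximal squares of side $\ell<m$ therefore have at most three possible offsets.

Put $s_B=\sum_{i\in B}e_i$. A square contributes $s_{B_a}s_{B_b}\le(s_{B_a}^2+s_{B_b}^2)/2$. The sum of $e_ie_j$ over the remaining pairs is thus at most
$$\frac Mm\sum_{B\in\mathcal P_m(u)}s_B^2+3\sum_{\ell<m}\ \sum_{B\in\mathcal P_\ell(u)}s_B^2 .$$
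Integrate in $t$ and multiply by $6/(nM)$. ∎

**Lemma A.2.** *Assume (D1), and let $\Theta$ be a finite set. For each $\vartheta\in\Theta$ and each $k$, let $\psi_{k,\vartheta}$ be a function of $\mathbf X_k$ with $Ee^{\psi_{k,\vartheta}}\le1+1/p$. With probability at least $1-e^{1-n}$,*
$$\max_{\vartheta\in\Theta}\sum_{k=1}^p\psi_{k,\vartheta}\le\Lambda(\log|\Theta|+n).$$

**Proof of Lemma A.2.** Applying (D1) to one subject at a time extends it to functions of the vectors $\mathbf X_k$. Hence
$$E\exp\Big(\Lambda^{-1}\sum_k\psi_{k,\vartheta}\Big)\le(1+1/p)^{p/\Lambda}\le e .$$
Markov's inequality and a union bound finish the proof. ∎

The next lemma concerns i.i.d. pairs $(U_i,V_i)$ with continuous margins, which we transform to be uniform. Let $a_t(u)=P(V\le t\mid U=u)-t$ on $[0,1]$, and $a_t=0$ elsewhere. Then $\xi=\xi(U,V)=6\int_0^1\|a_t\|_2^2\,dt$. Let
$$g(y)=\frac{n-1}{M}\,P\{\operatorname{Bin}(n-2,y)<M\},\qquad0\le y\le1 .$$
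Beta integrals show that $g$ is a probability density with mean $(M+1)/(2n)\le M/n$. It is nonincreasing and bounded by $n/M$. Define
$$\bar\xi=6\iiint a_t(u)\,a_t(u+y)\,g(y)\,du\,dy\,dt,$$
$$\beta=\frac6n\sum_{i=1}^M\frac{M+1-i}{M}\int_0^1E\{(1-t)\,a_t(U_{(i)})-t\,a_t(U_{(n+1-i)})\}\,dt .$$

**Lemma A.3.** *(i) For every $x>0$,*
$$P\Big(\Big|\xi_{n,M}-\frac{\bar\xi+\beta}{1+(M+1)/(4n)}\Big|>x\Big)\le\Gamma e^{-nx^2/\Gamma}.$$
*The centring differs from $\bar\xi$ by at most $\Gamma M/n$.*

*(ii) We have $\bar\xi\le\xi$. If each $a_t$ has total variation at most $L'$ on $\mathbb R$, then $\xi-\bar\xi\le6L'M/n$. If each $a_t$ is constant on each of $K$ equal subintervals of $[0,1]$, then $\xi-\bar\xi\le2(KM/n)\,\xi$.*

**Proof of Lemma A.3.** (i) Let $\xi^*$ be (2.1) with $R_i/(n+1)$ replaced by $V_i$. Then $|\xi_{n,M}-\xi^*|\le6(D+1/n)$, with $D$ as in (F2).

Deleting a subject removes its own $M$ terms and changes one term for each of at most $M$ predecessors. Replacing one observation therefore changes $\xi^*$ by at most $24/n$. By McDiarmid's inequality, it remains to compute $E\xi^*$.

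Given all the $U_i$, the mean of $\min(V_i,V_j)$ for $i\ne j$ is
$$\frac13-\int(1-t)\{a_t(U_i)+a_t(U_j)\}\,dt+\int a_t(U_i)a_t(U_j)\,dt,$$
and the mean of $V_i$ is $\frac12-\int a_t(U_i)\,dt$. We sum the constant, quadratic and linear terms separately.

There are $M(M+1)/2$ self-pairs, so the constant terms cancel the $-2$ in (2.1).

Two subjects at $u$ and $u+y$ are paired with probability $P\{\operatorname{Bin}(n-2,y)<M\}$. The quadratic terms therefore have total mean $nM\bar\xi/6$.

For $i\le M$, the subjects of ranks $i$ and $n+1-i$ each belong to $2M-(M+1-i)$ pairs of distinct subjects, and the latter also has $M+1-i$ self-pairs. Every other subject belongs to $2M$ pairs. Since $Ea_t(U)=0$, the linear terms have total mean $nM\beta/6$.

This gives the stated centring. The last claim follows from $|\bar\xi|\le1$ and $|\beta|\le6M/n$.

(ii) We have
$$\xi-\bar\xi=3\iint\|a_t-a_t(\cdot+y)\|_2^2\,g(y)\,dy\,dt\ge0 .$$
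Under the variation bound, the squared norm is at most $2L'y$. For step functions and $y\le1/K$, it equals $y$ times the sum of the squared jumps, which is at most $4Ky\|a_t\|_2^2$. The same bound is trivial for $y>1/K$. Integrate against $g$. ∎

Below, $\mathbf U_k$ is the vector with entries $F_k(X_{ki})$, and $D_k$ is its Kolmogorov distance. Since $|r(\mathbf X_k)-\mathbf U_k|\le\sqrt nD_k$, Lemma A.1(i) gives, for every $\mathcal P$,
$$Q_{\mathcal P}^{1/2}(r(\mathbf X_k))\le Q_{\mathcal P}^{1/2}(\mathbf U_k)+\sqrt6\,D_k .\tag{A.2}$$
We also use repeatedly that $\nu\ge n^{-1/2}$.

**Proof of Theorem 2.1.**

*Step 1: the reverse statistic.* Fix an $\ell$-family $\mathcal P$ and put
$$Z_{k,\mathcal P}=(\pi^2n/12)^{1/2}\{Q_{\mathcal P}^{1/2}(\mathbf U_k)-\ell^{-1/2}\}.$$
By Lemma A.1(i) and (F1), $P(Z_{k,\mathcal P}>z)\le e^{-z^2}$ for $z\ge0$. Let $z_0=\{\log(np)\}^{1/2}$ and $\psi_{k,\mathcal P}=(Z_{k,\mathcal P}-z_0)_+^2$. Then
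$$Ee^{\psi_{k,\mathcal P}}\le1+\int_0^\infty2x\,e^{x^2-(x+z_0)^2}dx=1+\frac{e^{-z_0^2}}{2z_0^2}\le1+\frac1p .$$
Apply Lemma A.2 with $\Theta$ the set of $\ell$-families. By (F2), $\max_kD_k\le z_0/\sqrt n$ with probability at least $1-2n^{-2}$. On these events, (A.2) gives, for every $\mathcal P$,
$$\sum_k\{Q_{\mathcal P}^{1/2}(r(\mathbf X_k))-b_\ell\}_+^2\le\frac{12}{\pi^2}\Lambda\Big(\log\frac n\ell+2\Big),\qquad b_\ell=\frac1{\sqrt\ell}+\frac{4z_0}{\sqrt n}.\tag{A.3}$$

There are at most $\log_2(2n)$ values of $\ell$, so (A.3) holds for all of them with probability at least $1-\Gamma n^{-2}$. Insert
$$Q\le(1+\epsilon)(Q^{1/2}-b_\ell)_+^2+(1+\epsilon^{-1})b_\ell^2$$
into Lemma A.1(ii). By (A.1), $\sum_\ell w_\ell b_\ell^2\le\Gamma_\epsilon\nu$. Summing over $k$ with (A.3) and (A.1) proves (2.4) with $(1+\epsilon)(1+3\epsilon)$ in place of $1+\epsilon$. Now replace $\epsilon$ by $\epsilon/7$.

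*Step 2: the forward statistic.* For a fixed $\mathcal S\subseteq\{1,\dots,n\}$, put
$$q_k(\mathcal S)=\frac1{n\ell}\sum_{B\in\mathcal P_\ell(\mathbf X_k)}\big(|\mathcal S\cap B|-\ell|\mathcal S|/n\big)^2 .$$
List the indicator of $\mathcal S$ in the order of $\mathbf X_k$. It has the law of $n$ independent Bernoulli$(|\mathcal S|/n)$ variables conditioned to sum to $|\mathcal S|$. That value is a mode of the sum, so the conditioning event has probability at least $1/(n+1)$.

Without conditioning, a centred block sum $s$ satisfies $Ee^{xs}\le e^{\ell x^2/8}$ by Hoeffding's lemma. Averaging over $x\sim N(0,2/\ell)$ gives $Ee^{s^2/\ell}\le\sqrt2$. Thus
$$Ee^{nq_k(\mathcal S)}\le(n+1)e^{n/\ell}.$$
Let $b_\ell'=1/\ell+n^{-1}\log\{(n+1)p\}$. Lemma A.2 applies to $\psi_{k,\mathcal S}=n\{q_k(\mathcal S)-b_\ell'\}_+$ with $|\Theta|=2^n$. With probability at least $1-\Gamma n^{-2}$, for all $\ell$ and all $\mathcal S$,
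$$\sum_k\{q_k(\mathcal S)-b_\ell'\}_+\le2\Lambda .$$

For any $v$, the set $\mathcal S_t=\{i:r_i(v)\le t\}$ has $\lfloor nt\rfloor$ elements. Hence
$$Q_{\mathcal P_\ell(\mathbf X_k)}(r(v))\le12\int_0^1\{q_k(\mathcal S_t)-b_\ell'\}_+\,dt+12b_\ell'+12n^{-2}.$$
Lemma A.1(ii) and (A.1) now give (2.3). ∎

**Proof of Theorem 2.2.**

*Step 1: the upper bound.* The assumption $\nu=o(\gamma)$ implies $M\to\infty$, $n/M\to\infty$ and $\log p=o(n)$. By (2.3), the forward statistic selects $O(\Lambda/\gamma)=o(N^*)$ features. If $\gamma\to0$, part (a) follows from (2.4), because $\epsilon$ is arbitrary.

Let $\gamma$ be fixed. Choose $\epsilon<\gamma/20$ and an integer $q\ge24/\epsilon$. Since $Q_{\mathcal P}\le6$, Lemma A.1(ii) shows that, for large $n$, the inequality $\xi_{n,M}(v',\mathbf X_k)\ge\gamma$ implies
$$Q_{\mathcal P}(r(\mathbf X_k))\ge\gamma-19\epsilon\tag{A.4}$$
with $\mathcal P=\mathcal P_m(v')$. We bound the probability of (A.4) for a fixed $m$-family.

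Put the leftover subjects in one extra block. Divide $(0,1]$ into $q$ bins with endpoints $\lfloor nj/q\rfloor/n$, and cross-tabulate the subjects by block and by the bin containing $r_i(\mathbf X_k)$. Given the table, let $J$ be the block of a uniformly chosen subject, and let $U$ be uniform on that subject's bin. Then $U$ is uniform on $(0,1)$.

Within each block, the conditional distribution function of $U$ and the empirical distribution function of the $r_i$ agree at the bin endpoints. Their $L_1$ distance is thus at most $2/q$, and $\xi(J,U)\ge Q_{\mathcal P}-24/q$. So (A.4) forces $\mathrm I(J;U)\ge\mathcal R(\gamma-20\epsilon)$.

The ranks form a uniform permutation. The standard entropy bounds for multinomial coefficients show that a given table has probability at most $(n+1)^qe^{-n\mathrm I(J;U)}$. There are at most $(m+1)^{q(n/m+1)}=e^{o(n)}$ tables. Hence (A.4) has probability at most $\exp\{-n\mathcal R(\gamma-20\epsilon)+o(n)\}$.

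Apply Lemma A.2 to $n(1-\epsilon)\mathcal R(\gamma-20\epsilon)$ times the indicator of (A.4). For all $v'$, the reverse statistic selects at most
$$\frac{\Lambda\{\log(2n/m)+1\}}{(1-\epsilon)\mathcal R(\gamma-20\epsilon)}$$
features. Since $\log(2n/m)\sim\log(n/M)$ and $\mathcal R$ is continuous, (a) follows.

*Step 2: reduction of the lower bound.* It suffices to construct, for each small $\epsilon$, a model with $N\le N^*/\Lambda$ independent uniform features such that:

- each feature is selected with probability $1-o(1)$, uniformly;
- $\liminf_n\Lambda N/N^*$ tends to one as $\epsilon\to0$.

Markov's inequality then shows that $(1-o_P(1))N$ features are selected. Repeat each feature $\Lambda$ times and add independent noise features to reach $p$. The result is a Gaussian copula with $\lambda_{\max}(\Sigma)=\Lambda$. Finally, let $\epsilon\to0$ slowly.

*Step 3: the construction for $\gamma\to0$.* Let $\mu_q$ be the expected maximum of $q$ independent standard normal variables. Fix $q$ with $\mu_q^2\ge2(1-\epsilon)\log q$. Use Example 2 with
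$$b=\Big\lfloor\frac{\log(\epsilon n/M)}{\log q}\Big\rfloor,\qquad N_1=\Big\lfloor(1-4\epsilon)\frac{12\log q}{\pi^2q\gamma}\Big\rfloor\to\infty .$$
Then $N=bqN_1\sim(1-4\epsilon)N^*/\Lambda$.

For the pair $(V,X_k)$,
$$\int_0^1a_t(V)\sqrt2\sin(\pi t)\,dt=\pi^{-1}E\{\phi(X_k)\mid V\}.$$
The Cauchy–Schwarz inequality gives $\xi(V,X_k)\ge6\pi^{-2}E\big[E\{\phi(X_k)\mid V\}^2\big]$.

The team of $k$ wins with probability $1/q$. On that event, symmetry shows that $E\{\phi(X_k)\mid V\}$ is the expected maximal team sum divided by $N_1$. By the central limit theorem and uniform integrability, this equals $(\mu_q+o(1))/\sqrt{N_1}$. Hence
$$\xi(V,X_k)\ge(1-o(1))\frac{6\mu_q^2}{\pi^2qN_1}\ge(1-o(1))\frac{1-\epsilon}{1-4\epsilon}\,\gamma .$$
The functions $a_t$ are constant on $q^b\le\epsilon n/M$ equal cells. Lemma A.3(ii) gives $\bar\xi\ge(1-2\epsilon)\xi\ge(1+\epsilon-o(1))\gamma$. Since $M/n+n^{-1/2}=o(\gamma)$, Lemma A.3(i) shows that $k$ is selected with probability $1-o(1)$.

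*Step 4: the construction for fixed $\gamma$.* For a distribution function $F$ on $[0,1]$, put
$$\mathsf d(x,F)=6\int_0^1\{1(x\le t)-F(t)\}^2dt .$$
If $U$ is uniform and $F$ is a function of a variable $W$, then $E\mathsf d(U,F)\ge1-\xi(W,U)$. Equality holds when $F$ is the conditional distribution function of $U$.

Put $R'=\mathcal R(\gamma+3\epsilon)+3\epsilon$. Choose $(J,U)$ with $\xi(J,U)\ge\gamma+3\epsilon$ and $\mathrm I(J;U)\le R'-2\epsilon$. Identify each value of $J$ with the corresponding conditional distribution function, and apply (F5).

Before encoding, shift the $N_0$ coordinates cyclically by a uniform random amount, and record the shift. All coordinates then have the same expected loss. For a large fixed $N_0$, this yields a variable $W$ with at most $e^{N_0R'}$ values and $\xi(W,X_k)\ge\gamma+2\epsilon$ for each of $N_0$ independent uniform features.

Take $b=\lfloor\log\{\epsilon n/(12M)\}/(N_0R')\rfloor$ independent groups of this kind. Encode their $W$'s as $J'\in\{0,\dots,K-1\}$, where $K\le\epsilon n/(12M)$, and set $V=(J'+\zeta)/K$. For the pair $(V,X_k)$, each $a_t$ has variation at most $2K$, so $\bar\xi\ge\gamma+\epsilon$. By Lemma A.3(i), each of the $N=bN_0\sim\log(n/M)/R'$ features is selected with probability $1-o(1)$. Finally, $R'\downarrow\mathcal R(\gamma)$ as $\epsilon\downarrow0$. ∎

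**Proof of Theorem 2.3.** For (a), we bound both statistics by one quadratic form in $z_k$ and then replace that form by a projection.

*Step 1: the forward statistic.* The Hermite expansion of a square integrable $f(Z)$ gives symmetric tensors $f_j$, $j\ge1$, with $\operatorname{Var}f(Z)=\sum_j|f_j|^2$. For every unit vector $z$,
$$\operatorname{Var}E\{f(Z)\mid z^\top Z\}=\sum_j\langle f_j,z^{\otimes j}\rangle^2\le\sum_j|f_j\cdot z|^2,$$
where $f_j\cdot z$ is the contraction in one index. The right side is a nonnegative quadratic form in $z$ with trace $\operatorname{Var}f(Z)$.

Apply this to $f(Z)=P(Y\le t\mid Z)$ and integrate against $6\,dF_Y(t)$. We obtain $\Omega_0\succeq0$ with $\operatorname{tr}\Omega_0\le1$ and $\xi(X_k,-Y)=\xi(X_k,Y)\le z_k^\top\Omega_0z_k$ for all $k$.

*Step 2: the reverse statistic.* Let $\mathbf Z$ be the matrix with rows $Z_1,\dots,Z_n$, and let $\mathcal P=\mathcal P_\ell(v')$. Given $\mathcal P=\mathcal P_0$, the law of $\mathbf Z$ has density at most $1/P(\mathcal P=\mathcal P_0)$ relative to the standard normal law. Apply (F3) conditionally on $\mathcal P$. This gives a standard normal matrix $\mathbf Z'$, independent of $\mathcal P$, such that $E\|\mathbf Z-\mathbf Z'\|_F^2$ is at most twice the entropy of $\mathcal P$. That entropy is at most $n\log(2n/\ell)$.

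Put $\Omega_\ell=(4n)^{-1}E(\mathbf Z-\mathbf Z')^\top(\mathbf Z-\mathbf Z')$. Then $\operatorname{tr}\Omega_\ell\le\log(2n/\ell)$. Also $\|\Omega_\ell\|\le1$, because both matrices are standard normal. By (A.2) and Lemma A.1(i),
$$Q_{\mathcal P}^{1/2}(r(\mathbf X_k))\le Q_{\mathcal P}^{1/2}(\Phi(\mathbf Z'z_k))+\sqrt{6/n}\,|(\mathbf Z-\mathbf Z')z_k|+\sqrt6\,D_k .$$
Since $\mathbf Z'$ is independent of $\mathcal P$, it follows that
$$EQ_{\mathcal P}(r(\mathbf X_k))\le\Gamma(\ell^{-1}+z_k^\top\Omega_\ell z_k).$$

Use the weights with $\epsilon=1$, and let $\Omega=\Omega_0+\sum_\ell w_\ell\Omega_\ell$. By (A.1), $\|\Omega\|\le5$ and $\operatorname{tr}\Omega\le\Gamma d_0$. By Lemma A.1(ii),
$$E\xi_{n,M}(v',\mathbf X_k)\le\Gamma(z_k^\top\Omega z_k+\nu).$$
Lemma A.3(i) and $\log p=o(n\gamma^2)$ show that, uniformly in $k$, each statistic is within $o_P(\gamma)$ of its mean and of its $\bar\xi$. Together with Step 1 and $\bar\xi\le\xi$, this gives, with probability tending to one,
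$$\hat{\mathcal A}_\gamma\subseteq\{k:z_k^\top\Omega z_k\ge\gamma/\Gamma\}.\tag{A.5}$$

*Step 3: the subspace.* Let $\mathbf G$ have $d_0$ independent $N(0,\Omega)$ columns, independent of the data, and let $H$ be its column space. Note that $d_0\to\infty$. By (F4), $\|\mathbf G\|^2\le\Gamma d_0$ with probability $1-o(1)$. Moreover, $|\mathbf G^\top z_k|^2$ is $z_k^\top\Omega z_k$ times a $\chi^2_{d_0}$ variable. Hence each $k$ satisfies
$$\rho_k^2(H)\ge|\mathbf G^\top z_k|^2/\|\mathbf G\|^2\ge z_k^\top\Omega z_k/\Gamma$$
with probability $1-o(1)$, uniformly in $k$.

By (A.5), the expected fraction of $\hat{\mathcal A}_\gamma$ with $\rho_k^2(H)<\gamma/\Gamma$ tends to zero, the fraction being zero when the set is empty. By Fubini's theorem, the same holds for some fixed $H$. This proves (a).

*Step 4: part (b).* Use Example 3 and write $U_k=\Phi(z_k^\top Z)$. The normal orthant formula gives
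$$E(\sigma_jU_k)=\pi^{-1}\arcsin(h_j^\top z_k/\sqrt2).$$
For the pair $(V,U_k)$, we have $\int_0^1a_t(V)\,dt=\frac12-E(U_k\mid V)$. The $\sigma_j$ are centred orthonormal functions of $V$. The inequalities of Cauchy–Schwarz and Bessel therefore give
$$\xi(V,X_k)\ge6\operatorname{Var}E(U_k\mid V)\ge6\sum_j\{E(\sigma_jU_k)\}^2\ge\frac3{\pi^2}\rho_k^2(H).$$
The $a_t$ are constant on at most $\sqrt{n/M}$ equal cells, so $\bar\xi=(1-o(1))\xi$. Lemma A.3(i) and a union bound prove (b). ∎

**Proof of Theorem 2.4.** Put $\gamma=\eta^3n^{-\kappa}/2$. For (a) and (b), it suffices to show that, with probability tending to one, $\mathcal A\subseteq\hat{\mathcal A}_\gamma$ and $|\hat{\mathcal A}_\gamma|=o(n/\log n)$.

*Step 1: one active feature.* Under (C1), $P(Y\ge t\mid X_k)=G(t)P(T\ge t\mid X_k)$, and the law of $Y$ dominates $G(t)\,dF_T(t)$. Hence $\xi(X_k,-Y)\ge\eta^3\xi(X_k,T)$.

Let $V'$ be the second score in (2.2). Given $V'=-t<0$, the feature $X_k$ has its law given $T=t$. Its conditional law is constant over $V'>0$. Hence $\xi(V',X_k)\ge\eta\,\xi(T,X_k)$.

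For $k\in\mathcal A$, (C3) bounds the variation of $a_t$ by $L+3$ in both directions. Since $M/n=o(n^{-\kappa})$, Lemma A.3 and (C2) give, for large $n$,
$$\max_{k\in\mathcal A}P(\hat\omega_k<\gamma)\le\Gamma\exp(-\eta^6n^{1-2\kappa}/\Gamma).\tag{A.6}$$

*Step 2: the model size.* In case (a), $\nu=o(\gamma)$. Theorem 2.2 gives $|\hat{\mathcal A}_\gamma|=O(n^{\kappa+\tau}\log n)=o(n/\log n)$ with probability tending to one.

In case (b), let $W$ be square integrable and put $f_k=E(W\mid X_k)$. By (D2),
$$\sum_k\operatorname{Var}f_k=\operatorname{Cov}\Big(W,\sum_kf_k\Big)\le\Big(\lambda\operatorname{Var}W\sum_k\operatorname{Var}f_k\Big)^{1/2}.$$
Thus $\sum_k\operatorname{Var}E(W\mid X_k)\le\lambda\operatorname{Var}W$. Taking $W=1(Y\le t)$ and integrating gives $\sum_k\xi(X_k,-Y)\le\lambda$.

For the reverse direction, let $U=F_{V'}(V')$, and let $a_{k,t}$ and $\bar\xi_k$ belong to the pair $(U,F_k(X_k))$. The Fourier transform of $a_{k,t}$ is
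$$\hat a_{k,t}(s)=E\big[e^{\mathrm isU}\{1(F_k(X_k)\le t)-t\}\big].$$
Apply the Cauchy–Schwarz inequality, and then the preceding bound with $W=\cos(sU)$ and $W=\sin(sU)$. For every $s$,
$$\sum_k6\int_0^1|\hat a_{k,t}(s)|^2dt\le\lambda .$$
By Plancherel's theorem,
$$\bar\xi_k=\frac6{2\pi}\iint|\hat a_{k,t}(s)|^2\operatorname{Re}\hat g(s)\,ds\,dt .$$
Since $g$ is monotone and bounded by $n/M$, we have $|\hat g(s)|\le\min\{1,2n/(M|s|)\}$. The frequencies $|s|>n^2$ contribute at most $2/n$ to $\bar\xi_k$. Therefore
$$\sum_k(\bar\xi_k-2/n)_+\le\frac\lambda{2\pi}\int_{|s|\le n^2}|\hat g(s)|\,ds\le\Gamma\lambda\frac nM\log n .$$
Lemma A.3 and $\log p=o(n\gamma^2)$ now give, with probability tending to one,
$$|\hat{\mathcal A}_\gamma|\le\Gamma\,\frac{\lambda\,n\log n}{M\gamma}=O(n^{1-\alpha+\kappa+\tau}\log n)=o(n/\log n).\tag{A.7}$$

*Step 3: all active features.* By (A.6) and Markov's inequality, at least half of $\mathcal A$ lies in $\hat{\mathcal A}_\gamma$ with probability tending to one. Step 2 then forces $|\mathcal A|\le n$ for large $n$. A union bound in (A.6) proves (a) and (b).

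*Step 4: failure when $\alpha>1-\kappa$.* In Example 5 the features are independent and $\mathcal A=\{1\}$. The density of $(X_1,V)$ is symmetric, and in either direction
$$a_t(u)=-\tfrac12t(1-t)1(u\le h)+O(h)$$
uniformly on $[0,1]^2$. Hence $\omega_1=h/20+O(h^2)\ge n^{-\kappa}$ for large $n$. The variation in (C3) is at most $1/8+h$.

Here $nh=o(M)$. Since $\|a_t\|_1=O(h)$ and $g\le n/M$, we get $\bar\xi=O(h^2n/M)=o(h)$.

To evaluate $\beta$, let $N_h$ be the number of $U_i\le h$. The sum
$$\sum_{i\le M}\frac{M+1-i}{M}\,1(U_{(i)}\le h)$$
lies between $N_h-N_h^2/M$ and $N_h$, so its mean is $(1+o(1))nh$. For $i\le M$, Markov's inequality gives $P(U_{(n+1-i)}\le h)\le P(N_h>n/2)\le2h$. Since $\int_0^1t(1-t)^2dt=1/12$,
$$\beta=-h/4+o(h)+O(hM/n)=-h/4+o(h).$$
By Lemma A.3(i), $\hat\omega_1=-h/4+o_P(h)$. The $n$ noise features have $\bar\xi=\beta=0$, so their statistics are uniformly $O_P(\sqrt{\log n/n})=o_P(h)$. Thus $X_1$ is ranked last with probability tending to one.

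*Step 5: failure when $\alpha<\kappa+\tau$.* By Step 4 we may assume $\alpha\le1-\kappa$, so $M/n=O(n^{-\kappa})$. In Example 4, $\mathcal A=\{1,2\}$. For the pair $(X_2,V)$, in either direction, $a_t(u)=\delta\{1(u\le t)-t\}$. Hence $\omega_2=\delta^2=n^{-\kappa}$, and likewise $\omega_1=(1-\delta)^2$. Conditions (C1)–(C3) hold for large $n$.

To check (D2), let $\mathcal G_j$ index the features attached to $W_j$, and put $c_k=\int_0^1f_k(x)(1-2x)\,dx$. All margins are uniform, so $c_k^2\le\operatorname{Var}f_k/3$. Conditioning on $(X_1,X_2)$ gives
$$\operatorname{Var}\sum_kf_k\le\sum_{k\ge2}\operatorname{Var}f_k+2\operatorname{Var}f_1+2\theta^2\sum_j\Big(\sum_{k\in\mathcal G_j}c_k\Big)^2\le2n^\tau\sum_k\operatorname{Var}f_k,$$
where we used $\theta^2N_1\le n^\tau$.

For $k\in\mathcal G_j$, the pair $(V,X_k)$ has $a_t(u)=\theta(1-\delta)W_j(u)\,t(1-t)$. Thus $\xi(V,X_k)=\theta^2(1-\delta)^2/5$. Since $KM/n\le1/4$, Lemma A.3(ii) gives $\bar\xi\ge\xi/2$.

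By Lemma A.3(i), with probability tending to one every added feature has $\hat\omega_k\ge n^{-\kappa}(\log n)/20$, while $\hat\omega_2\le\Gamma n^{-\kappa}$. There are $(K-1)N_1\asymp n^{1-\alpha+\kappa+\tau}/\log n$ added features, which exceeds $n$ for large $n$. Hence $2\notin\hat{\mathcal A}^{\rm top}$ with probability tending to one. ∎

## References

Azadkia, M., Dette, H., 2026. Kernel estimation of Chatterjee's dependence coefficient. arXiv:2602.14206.

Bakry, D., Gentil, I., Ledoux, M., 2014. *Analysis and Geometry of Markov Diffusion Operators*. Springer.

*Boundary effects and graph design in boosted Chatterjee rank tests*, 2026. arXiv:2612.22324.

Bücher, A., Dette, H., 2024. On the lack of weak continuity of Chatterjee's correlation coefficient. arXiv:2410.11418.

Chang, M.-C., 2002. A polynomial bound in Freiman's theorem. *Duke Math. J.* 113, 399–419.

Chatterjee, S., 2021. A new coefficient of correlation. *J. Amer. Statist. Assoc.* 116, 2009–2022.

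Chen, S., Peng, H., Zhou, M., 2026. Model-free feature screening via revised Chatterjee's rank correlation for ultra-high dimensional censored data. arXiv:2603.27085.

Chen, W.-K., Dafnis, N., Paouris, G., 2015. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280, 643–689.

Chen, X., Chen, X., Wang, H., 2018. Robust feature screening for ultra-high dimensional right censored data via distance correlation. *Comput. Statist. Data Anal.* 119, 118–138.

Dette, H., Han, F., 2026. Efficient estimation of measures of functional dependence. arXiv:2610.25421.

Dette, H., Siburg, K.F., Stoimenov, P.A., 2013. A copula-based non-parametric measure of regression dependence. *Scand. J. Stat.* 40, 21–41.

Fan, J., Feng, Y., Song, R., 2011. Nonparametric independence screening in sparse ultra-high-dimensional additive models. *J. Amer. Statist. Assoc.* 106, 544–557.

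Fan, J., Lv, J., 2008. Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B* 70, 849–911.

Fan, J., Song, R., 2010. Sure independence screening in generalized linear models with NP-dimensionality. *Ann. Statist.* 38, 3567–3604.

Gallager, R.G., 1968. *Information Theory and Reliable Communication*. Wiley.

Gamboa, F., Klein, T., Lagnoux, A., 2018. Sensitivity analysis based on Cramér–von Mises distance. *SIAM/ASA J. Uncertain. Quantif.* 6, 522–548.

Gordon, Y., 1985. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 265–289.

Gorst-Rasmussen, A., Scheike, T., 2013. Independent screening for single-index hazard rate models with ultrahigh dimensional features. *J. R. Stat. Soc. B* 75, 217–245.

Guo, Z., Zhang, C.-H., 2022. Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Process. Appl.* 150, 1037–1058.

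He, X., Wang, L., Hong, H.G., 2013. Quantile-adaptive model-free variable screening for high-dimensional heterogeneous data. *Ann. Statist.* 41, 342–369.

Impagliazzo, R., Moore, C., Russell, A., 2014. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.* 28, 173–176.

Lin, Z., Han, F., 2023. On boosting the power of Chatterjee's rank correlation. *Biometrika* 110, 283–299.

Massart, P., 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.

Song, R., Lu, W., Ma, S., Jeng, X.J., 2014. Censored rank independence screening for high-dimensional survival data. *Biometrika* 101, 799–814.

Talagrand, M., 1996. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 587–600.

Weissler, F.B., 1980. Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. *J. Funct. Anal.* 37, 218–234.

Zhou, T., Zhu, L., 2017. Model-free feature screening for ultrahigh dimensional censored regression. *Stat. Comput.* 27, 947–961.
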